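# Unfreezing OrthoGen: Sharp Limits of End-to-End Risks for Time-Varying Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative recursive g-computation represents a counterfactual outcome distribution by a chain of $\tau$ continuation densities. OrthoGen (Garriga et al., 2026) fits this chain, freezes it, and trains a target generator with a doubly robust risk. Its error bound contains the product $\varepsilon_\pi\varepsilon_\xi$ of the propensity and continuation errors. We ask how much of this remainder can be removed by a risk that judges the *whole* chain. (1) We construct an end-to-end OrthoGen risk. When the model class contains the true chain and $\varepsilon_\pi\varepsilon_\xi\ge n^{-1/2}$, its error is of order

$$
(\varepsilon_\pi\varepsilon_\xi)^{1-2^{1-\tau}}\;n^{-2^{-\tau}}.
$$

(2) No loss function does better, even for choosing between two chains, one of which is exactly correct. At high confidence the same holds for every statistic of one model and the data, including statistics that refit nuisances. Without accurate nuisances, ranking chains by a score therefore needs a sample size that is *doubly* exponential in the horizon. A singly exponential size suffices for head-to-head comparisons, for full simulators, and for chains that carry their own propensity models.

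## 1 Introduction

Choosing a sequence of treatments requires the distribution of a patient's outcome under that sequence. Garriga et al. (2026) learn this *conditional distributional potential outcome* (CDPO) by a backward recursion, in which each generator is trained on samples from its frozen successor. Future covariates are never simulated.

Elsewhere in generative modeling, one number per model drives training, early stopping and benchmarking. For a recursion, time-varying confounding makes such a number hard to find. Scoring predictions on the patients who followed the sequence is biased. Scoring each generator against its successor rewards successors that are easy to predict. The OrthoGen risk avoids both problems, but it inherits the errors of its frozen nuisances and ignores the candidate's own continuation densities. This leads to our question: ***what is the best risk for an entire recursion?*** We answer it in two steps.

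① We introduce *end-to-end OrthoGen*, a weighted sum of OrthoGen risks in which the candidate supplies its own continuation densities. Its error is a weighted geometric mean of the product remainder and the oracle rate. The oracle rate receives weight $2^{1-\tau}$ (→ Theorem 1).

② We prove that this weight is optimal, with no convexity, continuity or boundedness condition on the risk (→ Theorem 2). On a logarithmic scale, each additional treatment halves the largest possible gain over the product remainder.

In summary, we obtain **(1)** an optimal risk, **(2)** a matching lower bound, which shows that OrthoGen's quasi-oracle condition is necessary for every loss, and **(3)** several changes to the problem that restore the oracle rate.

## 2 Related work

**(1) Orthogonal learning over time.** OrthoGen builds on iterated g-computation (Bang & Robins, 2005) and orthogonal statistical learning (Foster & Syrgkanis, 2023). Its recursion has a reinforcement-learning counterpart in fitted likelihood estimation (Wu et al., 2023). Our risk borrows the use of a doubly robust pseudo-outcome at every stage from Luedtke et al. (2017). ⇒ *These methods freeze each stage before fitting the next.*

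**(2) Optimality of product remainders.** Balakrishnan et al. (2023) and Jin & Syrgkanis (2024) show that product remainders cannot be improved when only the accuracy of the nuisances is known. ⇒ *Their hypotheses are statistically indistinguishable. Our two candidates can be told apart at the parametric rate, so a different argument is needed.*

**(3) Selecting among recursions.** The squared temporal-difference loss is biased (Baird, 1995). This has motivated tournaments for selecting value functions (Xie & Jiang, 2021; Liu et al., 2025). The closest work is van der Laan et al. (2026), who prove oracle inequalities for a pairwise criterion. ⇒ *These are upper bounds for criteria that depend on a model's competitors.*

**Research gap.** We know of no published result that determines the accuracy attainable by a criterion computed from one model at a time.

## 3 Problem setting

**Setup.** We put the prediction origin at time $0$ and observe $n$ i.i.d. trajectories $O=(H_0,A_0,\dots,H_{\tau-1},A_{\tau-1},Y)$. The history $H_k$ contains everything recorded before $A_k$, and $A_k=1$ means that the target treatment was given. Write $I_k=A_0\cdots A_k$, with $I_{-1}=1$, and $\mathbb P_n$ for the sample average. The propensities $\pi_k=P(A_k=1\mid H_k)$ are at least $\omega\in(0,1/4]$ at every history.

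**Estimand.** The continuation laws are

$$
\xi_\tau=\delta_Y,\qquad \xi_k=\mathbb E[\xi_{k+1}\mid H_k,A_k=1]. \tag{1}
$$

Under consistency and sequential exchangeability, $\xi_0$ is the CDPO (Garriga et al., 2026, Proposition 1). A *recursion* $g=(g_0,\dots,g_{\tau-1})$ assigns an outcome law $g_k=g_k(\cdot\mid H_k)$ to every history. We set $g_\tau=\delta_Y$.

**Generative score.** Let $\ell(f,y)$ be the loss of the law $f$ at the outcome $y$. For a signed measure $p$, put $\ell(f,p)=\int\ell(f,y)\,p(dy)$.

**Assumption 1.** For $k<\tau$, all true, estimated and candidate continuation laws lie in a family with a metric $d$. For some $L\ge1$ and all $f,f',p,p'$ in this family:

- (i) $|\ell(f,y)|\le L$ and $d(f,f')\le L$;
- (ii) $\ell(f,p)-\ell(p,p)\ge d(f,p)^2/L$;
- (iii) $|\ell(f,p-p')-\ell(f',p-p')|\le L\,d(f,f')\,d(p,p')$;
- (iv) $\int\{\ell(f,y)-\ell(f',y)\}^2p(dy)\le L\,d(f,f')^2$.

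The log loss satisfies this for densities in $[1/b,b]$ relative to a probability measure, with $d$ the $L^2$ distance and $L=4b^3$. The continuous ranked probability score (CRPS) satisfies it for all laws on $[0,1]$, with $d$ the $L^2$ distance between distribution functions and $L=4$. We measure errors by

$$
\mathrm{err}_k(g)=\big(\mathbb E[I_{k-1}\,d(g_k,\xi_k)^2]\big)^{1/2}.
$$

Thus $\mathrm{err}_0$ is the CDPO error.

**Nuisances.** We are given fixed first-stage estimates $\hat\pi_k\in[\omega,1]$ and $\hat\xi_k$. We call the history spaces together with these estimates a *design*. Let $\mathcal P$ be the set of data distributions such that, for every $k$,

$$
\|\hat\pi_k-\pi_k\|_{L^4(P)}\le\varepsilon_\pi,\qquad \|d(\hat\xi_k,\xi_k)\|_{L^4(P)}\le\varepsilon_\xi .
$$

For densities, these are the norms in Theorem 2 of Garriga et al. (2026).

> **Risks.** A *risk* is any real statistic $T(g)$ computed from one recursion $g$, the data, and an independent random seed shared by all recursions. It may depend on the design and on all numerical parameters, but not on the other candidates. It is *additive* if $T(g)=\mathbb P_nS(g;O)$ for a deterministic loss $S$. Given a class $\mathcal G$ of recursions, the learner returns a minimizer of $T$ over $\mathcal G$.

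The stages of a member of $\mathcal G$ may be tied together. This happens with a shared encoder, or when $\mathcal G$ is a list of trained models.

**The rate.** For an oracle rate $\rho>0$, define

$$
B=\max\{\varepsilon_\pi\varepsilon_\xi,\rho\},\qquad \rho_{\tau-1}=\rho,\qquad \rho_k=\sqrt{B\rho_{k+1}} . \tag{2}
$$

Then $B\ge\rho_0\ge\dots\ge\rho_{\tau-1}$, and

$$
\Delta_\tau(\rho):=\rho_0=B^{\,1-2^{1-\tau}}\rho^{\,2^{1-\tau}} .
$$

**Outline.** ① Section 4 attains $\Delta_\tau$. ② Section 5 shows that it is optimal. ③ Section 6 gives ways around the lower bound.

## 4 End-to-end OrthoGen

Let $\hat R_k=I_k/(\hat\pi_0\cdots\hat\pi_k)$, with $\hat R_{-1}=1$. For a recursion $g$, define the signed measures

$$
\Psi_k(g)=\hat R_{\tau-1}\,\delta_Y+\sum_{j=k+1}^{\tau-1}(\hat R_{j-1}-\hat R_j)\,g_j . \tag{3}
$$

In this notation, the OrthoGen loss of a target generator $f$ is $\ell(f,\Psi_{-1}(\hat\xi))$.

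> **End-to-end OrthoGen** is the additive risk with loss
>
> $$
> S(g;O)=\sum_{k=0}^{\tau-1}\lambda_k\big\{\ell(g_k,\Psi_k(g))-\ell(\hat\xi_k,\Psi_k(g))\big\}, \tag{4}
> $$
>
> where $\lambda_k=\Gamma^{2k}/\rho_k^2$ and $\Gamma=L^2\tau^2\omega^{-\tau-1}$.

The subtracted term would be a constant if the nuisances were frozen. Here it depends on $g$, and it limits what the candidate can gain by distorting its later stages.

**Theorem 1 (Oracle inequality).** *Suppose Assumption 1 holds, $P\in\mathcal P$ and $|\mathcal G|=K$. For $\alpha\in(0,1)$, take $\rho=\sqrt{\log(2K/\alpha)/n}$. With probability at least $1-\alpha$, every minimizer $\hat g$ of $\mathbb P_nS$ over $\mathcal G$ satisfies*

$$
\max_k\frac{\mathrm{err}_k(\hat g)}{\rho_k}\le C\Big(1+\min_{g\in\mathcal G}\max_k\frac{\mathrm{err}_k(g)}{\rho_k}\Big),
$$

*where $C$ depends only on $(\tau,\omega,L)$. In particular, $\mathrm{err}_0(\hat g)\le C\Delta_\tau(\rho)$ if $\xi\in\mathcal G$.*

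*Proof.* See Appendix A.

**Remark 1.** Suppose $\varepsilon_\pi\varepsilon_\xi=n^{-1/4}$. The frozen OrthoGen bound is then of order $n^{-1/4}$. Theorem 1 gives $n^{-3/8}$ for $\tau=2$ and $n^{-5/16}$ for $\tau=3$. This gain requires a candidate that is accurate at every stage, and the weights require a bound on $\varepsilon_\pi\varepsilon_\xi$.

## 5 Optimality

The lower bound uses a binary outcome whose true and predicted success probabilities lie in $[1/4,3/4]$. We take $d$ to be total variation. Assumption 1 then holds for both the log loss and the CRPS, with an absolute constant $L$.

**Theorem 2 (No risk does better).** *Let $\tau\ge2$, $n\ge100^{\tau+2}$ and $\varepsilon_\pi,\varepsilon_\xi\in(0,1]$. Consider either*

- *(a) additive risks, with $\alpha=1/3$ and $\rho=n^{-1/2}$; or*
- *(b) arbitrary risks, with $0<\alpha\le n^{-3}$ and $\rho=\sqrt{\log(1/\alpha)/n}$.*

*If $\rho\le\varepsilon_\pi\varepsilon_\xi$, there is a finite design with the following property. For every risk $T$ of the given kind, there are $P\in\mathcal P$ and a recursion $g$ such that*

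$$
\mathrm{err}_0(g)\ge\frac{\Delta_\tau(\rho)}{2000\sqrt\tau}
\qquad\text{and}\qquad
\Pr\{T(g)\le T(\xi)\}>\alpha .
$$

*Proof.* See Appendix B.

So Theorem 1 is sharp already for $\mathcal G=\{\xi,g\}$, jointly in $n$, $\varepsilon_\pi$ and $\varepsilon_\xi$. In case (b) it is also sharp in $\alpha$. That case covers cross-fitting, higher-order corrections, learned critics and calibration tests.

**Intuition.** An error $\rho_k$ at stage $k$ raises that stage's loss by about $\rho_k^2$. A smaller error $\rho_{k+1}$ at the next stage, aligned with the unknown propensity error, lowers the same loss by about $B\rho_{k+1}$. By (2), these effects cancel. Each stage therefore passes a squared error to its successor, until the last error is lost in sampling noise. The proof arranges this cancellation for all risks at once.

**Corollary 1.** *(i) For fixed $\tau\ge2$, an additive risk can guarantee error $O(n^{-1/2})$ with probability $2/3$, on all designs and all two-element classes containing $\xi$, if and only if $\varepsilon_\pi\varepsilon_\xi=O(n^{-1/2})$.*

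*(ii) Let $\varepsilon_\pi=\varepsilon_\xi=1$ and $100^{\tau+2}\le n\le2^{2^\tau}$. Then no additive risk guarantees error below $1/(4000\sqrt\tau)$ on such classes with probability $2/3$. No risk of any kind guarantees it with probability $1-n^{-3}$.*

*Proof.* For (i), note that $\Delta_\tau(\rho)/\rho=(B/\rho)^{1-2^{1-\tau}}$. For (ii), note that $\Delta_\tau(\rho)\ge n^{-2^{-\tau}}\ge1/2$. ∎

## 6 Restoring the oracle rate

The barrier disappears if models are compared directly, or if they report more than their continuation laws. In this section we use the CRPS.

**Proposition 1.** *Consider $K$ candidates, one of which is correct, and let $\rho=\sqrt{\log(2K/\alpha)/n}$. Without first-stage estimates, each of the following achieves $\mathrm{err}_0\le\omega^{-C_0\tau}\rho$ with probability $1-\alpha$, where $C_0$ is absolute:*

- *(a) a pairwise tournament among recursions;*
- *(b) maximum likelihood among simulators of full trajectories;*
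- *(c) an additive risk for pairs $(g,p)$ consisting of a recursion and propensity models $p_k\in[\omega,1]$.*

*Proof.* See Appendix C.1.

Parts (a) and (b) are included for comparison. Part (a) is a finite-horizon form of the criterion of van der Laan et al. (2026), and part (b) is classical. By (b), avoiding the simulation of covariates has a doubly exponential cost when models are ranked by a score. Part (c) gives a strictly proper loss for $(\xi,\pi)$ jointly, in the spirit of joint elicitability (Fissler & Ziegel, 2016).

Finally, Theorem 2(b) needs some restriction on $\alpha$.

**Proposition 2.** *For binary outcomes and each fixed $\alpha\in(0,1)$, there is a randomized, non-additive risk such that $\Pr\{T(g)\le T(\xi)\}\le\alpha$ whenever $\mathrm{err}_0(g)>C(\tau,\omega,\alpha)\,n^{-1/2}$.*

*Proof.* See Appendix C.2.

**Conclusion.** Unfreezing the recursion closes exactly a fraction $2^{1-\tau}$ of the logarithmic gap between OrthoGen's product remainder and the oracle rate. Our results are worst-case and theoretical, and the constant in Theorem 1 is not optimized. We leave open the optimal rate for non-additive risks when $n^{-3}<\alpha\ll1$.

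## Appendix A. Proof of Theorem 1

We use Bernstein's inequality with a union bound. Given $K$ functions $Z(O)$, each bounded in absolute value by $b$, with probability at least $1-\alpha$ all of them satisfy

$$
|\mathbb P_nZ-\mathbb EZ|\le\rho\sqrt{2\mathbb EZ^2}+2b\rho^2 . \tag{5}
$$

Fix $g$. Write $d_k=d(g_k,\xi_k)$, $x_k=\mathrm{err}_k(g)$ and $V=\sum_k\lambda_kx_k^2$. Constants $C$ depend only on $(\tau,\omega,L)$.

**Decomposition.** Since $\ell$ is linear in its second argument,

$$
D:=S(g;O)-S(\xi;O)=\sum_k\lambda_k\Big(U_k+\sum_{k<j<\tau}U_{kj}\Big),
$$

where

$$
\begin{aligned}
U_k&=\ell(g_k,\Psi_k(\xi))-\ell(\xi_k,\Psi_k(\xi)),\\
U_{kj}&=(\hat R_{j-1}-\hat R_j)\{\ell(g_k,g_j-\xi_j)-\ell(\hat\xi_k,g_j-\xi_j)\}.
\end{aligned}
$$

**Mean of $U_k$.** Summation by parts gives

$$
\Psi_k(\xi)=\hat R_k\xi_k+\sum_{j=k}^{\tau-1}\hat R_j(\xi_{j+1}-\xi_j). \tag{6}
$$

By (1), the $j$th summand has mean zero given $(H_j,A_j)$. Hence $\mathbb EU_k=\mathbb E[\hat R_k\{\ell(g_k,\xi_k)-\ell(\xi_k,\xi_k)\}]$.

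The term in braces is at least $d_k^2/L$ by (ii). Adding the nonnegative quantity $\ell(\xi_k,g_k)-\ell(g_k,g_k)$ and applying (iii) shows that it is at most $Ld_k^2$. Since $I_k\le\hat R_k\le\omega^{-\tau}I_k$,

$$
(\omega/L)\,x_k^2\le\mathbb EU_k\le L\omega^{-\tau}x_k^2 .
$$

**Mean of $U_{kj}$.** We have $\mathbb E[\hat R_{j-1}-\hat R_j\mid H_j]=\hat R_{j-1}(\hat\pi_j-\pi_j)/\hat\pi_j$. By (iii), the triangle inequality and Hölder's inequality,

$$
|\mathbb EU_{kj}|\le L\omega^{-\tau}\,\mathbb E\big[I_{j-1}|\hat\pi_j-\pi_j|\{d_k+d(\xi_k,\hat\xi_k)\}d_j\big]\le L\omega^{-\tau}(x_k+B)\,x_j .
$$

For $j>k$ we have $\lambda_j\ge\lambda_{k+1}\ge\Gamma^2\lambda_k$. Together with $\rho_k^2=B\rho_{k+1}$, this gives

$$
\lambda_kx_kx_j\le\frac V\Gamma,\qquad
\lambda_kBx_j\le\frac{\lambda_kB}{\sqrt{\lambda_{k+1}}}\sqrt V=\Gamma^{k-1}\sqrt V .
$$

There are at most $\tau^2/2$ pairs $k<j$. The choice of $\Gamma$ therefore yields

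$$
\frac{\omega}{2L}V-C\sqrt V\le\mathbb ED\le C(V+\sqrt V). \tag{7}
$$

**Fluctuations.** Let $\psi(y)=\ell(g_k,y)-\ell(\xi_k,y)$. By Jensen's inequality and (iv), $(\int\psi\,d\xi_j)^2\le Ld_k^2$ for $k\le j<\tau$. Also $\mathbb E[\psi(Y)^2\mid H_{\tau-1},A_{\tau-1}=1]\le Ld_k^2$. So (6) gives $\mathbb EU_k^2\le Cx_k^2$.

By (i) and (iii), $|U_{kj}|\le CI_{j-1}d_j$. The weights increase with $k$, so $\mathbb ED^2\le C\lambda_{\tau-1}V$ and $|D|\le C\lambda_{\tau-1}$. Since $\lambda_{\tau-1}\rho^2=\Gamma^{2\tau-2}$, inequality (5) gives

$$
|\mathbb P_nD-\mathbb ED|\le C(\sqrt V+1)\qquad\text{for all }g\in\mathcal G .
$$

Combining this with (7), we obtain for every $g\in\mathcal G$

$$
\frac{\omega}{4L}V(\hat g)-C\le\mathbb P_nD(\hat g)\le\mathbb P_nD(g)\le C\{V(g)+1\}.
$$

Finally, $\sqrt V$ and $\max_kx_k/\rho_k$ agree up to a factor $C$. ∎

## Appendix B. Proof of Theorem 2

The idea is that a score cannot increase strictly around a cycle, as in cyclic monotonicity (Rochet, 1987). We construct a random true model and a distant rival that have the same joint law with the data, after a small perturbation of the data distribution.

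Throughout, $B=\varepsilon_\pi\varepsilon_\xi$ and

$$
\gamma=\frac{\varepsilon_\pi}{20},\quad \zeta=\frac{\varepsilon_\xi}{20},\quad \kappa=\Big(\frac{\rho}{400}\Big)^2,\quad p=4^{-\tau-2},\quad \Delta=\Delta_\tau(\rho).
$$

### B.1 The construction

**Design.** The baseline history $X$ is uniform on $\{1,\dots,M\}$, and every patient starts *open*.

- An open patient who declines treatment exits with status $0$.
- An open patient who takes treatment either stays open or exits with status $+1$ or $-1$. Nobody stays open after stage $\tau-1$.
- After an exit, later histories record the status, all later treatments equal $1$, and $Y\sim\mathrm{Bernoulli}((2+\text{status})/4)$.

A trajectory is thus a function of $X$ and $o=(\text{exit stage},\text{status},Y)$. At open histories set $\hat\pi_k=1/2$ and $\hat\xi_k=\mathrm{Bernoulli}(1/2)$. At all other histories the estimates are exact.

Index the coordinates of $\mathbb R^{\tau+1}$ by $-1,0,\dots,\tau-1$, with basis vectors $e_k$. Given a table $Z=(z(x))_{x\le M}$ of unit vectors, let the recursion $g^Z$ predict $\mathrm{Bernoulli}((2+\zeta z_k(x))/4)$ at the open history of stage $k$ with $X=x$. Elsewhere $g^Z$ is exact. If $g^Z$ is the true recursion, then

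$$
\mathrm{err}_0(g^{Z'})^2=\frac{\zeta^2}{16M}\sum_x\{z_0'(x)-z_0(x)\}^2 . \tag{8}
$$

**Lemma 1.** *For each sign vector $s\in\{\pm1\}^{\tau+1}$ there are an orthogonal matrix $G^s$ and laws $P_{s,z},Q_{s,z}$ for $o$, continuous in the unit vector $z$, with the following properties.*

1. *Every value of $o$ has probability at least $p$ under both laws.*
2. *For any tables $s(x)$ and $z(x)$, the conditional laws $P_{s(x),z(x)}$ define a member of $\mathcal P$ whose true recursion is $g^Z$.*
3. *$\chi^2(Q_{s,z}\,\|\,P_{s,z})\le\kappa$.*
4. *$\zeta\,\|(G^s)^\top e_0-e_0\|\ge\Delta/400$.*
5. *For uniform $s$ and every $z$, $\ \mathbb E_sQ_{s,z}=\mathbb E_sQ_{s,(G^s)^\top z}$.*

*Proof.* **Rotations.** Put $\sigma_k=\gamma\rho_k/B$ and $c_k=\sqrt{1-\sigma_k^2}$ for $k<\tau$, and $c_\tau=1$. Then

$$
\gamma\ge\sigma_0\ge\dots\ge\sigma_{\tau-1}>0,\qquad \sigma_k^2=\gamma\sigma_{k+1},\qquad \zeta\sigma_k=\rho_k/400 .
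$$

Let $G_k$ map $e_{k-1}\mapsto c_ke_{k-1}+\sigma_ke_k$ and $e_k\mapsto-\sigma_ke_{k-1}+c_ke_k$, and fix the other basis vectors. Multiplying out $G=G_0G_1\cdots G_{\tau-1}$ gives, for $k\ge0$,

$$
G_{kk}=c_kc_{k+1},\qquad G_{k+1,k}=\sigma_{k+1},\qquad G_{k,k+1}=-c_k\sigma_{k+1}c_{k+2}.
$$

In particular, $\sigma_k^2/2\le1-G_{kk}\le\sigma_k^2$. Define $G^s_{ij}=s_is_jG_{ij}$. Then

$$
\|(G^s)^\top e_k-e_k\|^2=2(1-G_{kk})\in[\sigma_k^2,\,2\sigma_k^2], \tag{9}
$$

which proves property 4.

**The law $P_{s,z}$.** For $0\le k\le\tau-2$, set

$$
a_k=\frac{2(G_{kk}-1)}{G_{k,k+1}},\qquad b_k=\frac{G_{k+1,k+1}-1}{2G_{k+1,k}} . \tag{10}
$$

Using $\sigma_k^2=\gamma\sigma_{k+1}$, we get $|a_k|\le2\gamma/(1-\gamma^2)\le3\gamma$ and $|b_k|\le\gamma/2$. For the same $k$, define

$$
u_k=\tfrac12\,4^{-k}(1+b_ks_ks_{k+1}),\qquad w_{k+1}=4^{-k-1}(1+a_ks_ks_{k+1}).
$$

Also set $w_0=1$, $u_{\tau-1}=\frac12 4^{-(\tau-1)}$ and $w_\tau=0$. Let $m_k=\zeta z_k$, with $m_\tau=0$, and put $v_k=u_km_k-w_{k+1}m_{k+1}$. Under $P_{s,z}$, the probabilities of exiting at stage $k$ are

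$$
w_k-u_k\quad(\text{status }0),\qquad \tfrac12(u_k-w_{k+1}\pm v_k)\quad(\text{status }\pm1). \tag{11}
$$

These sum to one over all stages. Here $w_k$ is the probability of being open at stage $k$, and $u_k$ is the probability of being open and treated.

Since $\gamma,\zeta\le1/20$,

$$
w_k-u_k\ge0.33\cdot4^{-k},\qquad u_k-w_{k+1}\ge0.2\cdot4^{-k},\qquad |v_k|\le0.04\cdot4^{-k}.
$$

So each probability in (11) is at least $4^{-k-2}$. Including $Y$ loses at most a factor $4$, which proves property 1 for $P_{s,z}$.

At an open history, $\pi_k=u_k/w_k$. Hence $|\pi_k-\frac12|\le3.5\gamma/\{2(1-3\gamma)\}\le3\gamma$, so $\pi_k\ge1/4$ and $|\pi_k-\hat\pi_k|\le\varepsilon_\pi$. Moreover, $m_k=(v_k+w_{k+1}m_{k+1})/u_k$. By backward induction in (1), $\xi_k=\mathrm{Bernoulli}((2+m_k)/4)$ at that history. This is within $\zeta/4$ of $\hat\xi_k$, which proves property 2.

**The law $Q_{s,z}$.** Write $e=e_{\tau-1}$. We change only $v_{\tau-1}$ in (11), replacing it by

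$$
\tfrac12\,\zeta u_{\tau-1}\langle e+(G^s)^\top e,\,z\rangle .
$$

The bound on $|v_{\tau-1}|$ still holds, and so does property 1. By (9),

$$
\chi^2(Q_{s,z}\|P_{s,z})=\frac{u_{\tau-1}\,\zeta^2\langle(G^s)^\top e-e,z\rangle^2}{4(1-m_{\tau-1}^2)}\le\zeta^2\sigma_{\tau-1}^2=\kappa .
$$

This is property 3.

**Cancellation.** The law $Q_{s,z}$ depends on $z$ only through the terms $v_k=\zeta\langle q_k(s),z\rangle$, which enter (11) linearly with fixed coefficients. Here

$$
q_k(s)=u_ke_k-w_{k+1}e_{k+1}\quad(k\le\tau-2),\qquad q_{\tau-1}(s)=\tfrac12u_{\tau-1}\{e+(G^s)^\top e\}.
$$

Property 5 therefore follows once we show that $\mathbb E_s[(G^s-\mathrm{Id})q_k(s)]=0$ for every $k$. By independence of the signs,

$$
\mathbb E_s[G^se_j]=G_{jj}e_j,\quad
\mathbb E_s[s_ks_{k+1}G^se_k]=G_{k+1,k}e_{k+1},\quad
\mathbb E_s[s_ks_{k+1}G^se_{k+1}]=G_{k,k+1}e_k .
$$

For $k\le\tau-2$, the vector $4^{k+1}\,\mathbb E_s[(G^s-\mathrm{Id})q_k(s)]$ thus equals

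$$
\{2(G_{kk}-1)-a_kG_{k,k+1}\}\,e_k+\{2b_kG_{k+1,k}-(G_{k+1,k+1}-1)\}\,e_{k+1}.
$$

This vanishes by (10). For the last stage,

$$
(G^s-\mathrm{Id})q_{\tau-1}(s)=\tfrac12u_{\tau-1}\{G^s-(G^s)^\top\}e .
$$

Its mean is zero because $u_{\tau-1}$ is constant and $\mathbb E_sG^s$ is diagonal. ∎

**Rounding.** Let $[\cdot]$ be a measurable map that rounds unit vectors, or orthogonal matrices, to a finite net of the same set with mesh $h$. By uniform continuity, for small $h$,

$$
\chi^2(Q_{s,z}\|P_{s,z'})\le2\kappa\qquad\text{whenever }\|z-z'\|\le h. \tag{12}
$$

After rounding, only finitely many recursions occur, so the risk needs no regularity in $g$. We also use the strict inequality $1600\sqrt{\tau+1}<2000\sqrt\tau$, which holds for $\tau\ge2$.

### B.2 Additive risks

Take $M=\tau+1$. Let $Z$ be a Haar-distributed orthogonal matrix, read as the table of its columns. Let $s$ be uniform and independent of $Z$, and put $Z'=G^sZ$. Given $(s,Z)$, draw $X$ uniformly and $o\sim Q_{s,z(X)}$.

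The pair $(s,Z')$ has the same law as $(s,Z)$. By property 5, $(Z,X,o)$ and $(Z',X,o)$ therefore have the same law. Consequently, the bounded variable

$$
D=S(g^{[Z']};O)-S(g^{[Z]};O)
$$

has mean zero. Fix a value of $(s,Z)$ at which its conditional mean is at most zero, and let $Q$ be the conditional law of $(X,o)$.

Every atom of $Q$ has mass at least $p/M$. Hence $|D-\mathbb E_QD|\le\sqrt{M/p}\;\mathrm{sd}_Q(D)$. The Berry–Esseen theorem, with constant $1$, gives

$$
Q^n(\mathbb P_nD\le0)\ge\tfrac12-\sqrt{M/(np)}\ge0.4 .
$$

If $\mathrm{sd}_Q(D)=0$, this probability is one.

Let $P$ have conditional laws $P_{s,[Z](x)}$. By property 2, $P\in\mathcal P$ and its true recursion is $g^{[Z]}$. By (12),

$$
\mathrm{TV}(Q^n,P^n)\le\tfrac12\sqrt{\exp(2n\kappa)-1}<0.01 .
$$

So $g=g^{[Z']}$ satisfies $P^n\{T(g)\le T(\xi)\}>1/3$.

Since $Z$ is orthogonal, $\sum_x\{z_0'(x)-z_0(x)\}^2=\|(G^s)^\top e_0-e_0\|^2$. By (8) and property 4, the error before rounding is at least $\Delta/(1600\sqrt{\tau+1})$. For small $h$, it follows that $\mathrm{err}_0(g)\ge\Delta/(2000\sqrt\tau)$. ∎

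### B.3 Arbitrary risks

**One edge.** Draw $s$ and a unit vector $z$ uniformly and independently, and then draw $o\sim Q_{s,z}$. Define the label

$$
\Lambda=(s,z^-,z^+)=(s,[z],[G^sz]),
$$

and let $\mathbb Q$ be the law of $(\Lambda,o)$. By property 5, $z^-$ and $z^+$ have the same conditional law given $o$.

**One cycle.** Put $N=n/p$, which is an integer. Given $o$, draw a first label from $\mathbb Q(\cdot\mid o)$. Draw each next label from $\mathbb Q(\cdot\mid o,z^-)$, with $z^-$ set to the preceding $z^+$. Stop after $N-1$ labels. Because the two conditional marginals agree, each of these labels has joint law $\mathbb Q$ with $o$.

Close the cycle with an $N$th label. Its $z^-$ is the last $z^+$, its $z^+$ is the first $z^-$, and its sign vector is all ones. Then shift the indices cyclically by an independent uniform amount. We obtain labels $\Lambda_1,\dots,\Lambda_N$ with $z^+(\Lambda_j)=z^-(\Lambda_{j+1})$, indices modulo $N$. Every pair $(\Lambda_j,o)$ has law

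$$
\widetilde{\mathbb Q}=(1-1/N)\,\mathbb Q+(1/N)\,\mathbb B,
$$

where $\mathbb B$ is the joint law of the closing label and $o$.

Let $\widetilde{\mathbb P}$ have the same label marginal, but with $o\sim P_{s,z^-}$ given the label. We use joint convexity of $\chi^2$, applying (12) to $\mathbb Q$ and property 1 to $\mathbb B$. This gives

$$
\chi^2(\widetilde{\mathbb Q}\,\|\,\widetilde{\mathbb P})\le2\kappa+\frac1{Np}=2\kappa+\frac1n . \tag{13}
$$

**A cycle of recursions.** For each $x\le M$, take an independent copy $(o(x),\Lambda_1(x),\dots,\Lambda_N(x))$. Let $g^j$ be the recursion with table $z^-(\Lambda_j(\cdot))$. Independently, sample $X_1,\dots,X_n$ without replacement, and use $(X_i,o(X_i))_{i\le n}$ as the data.

The numbers $T(g^1),\dots,T(g^N)$ cannot increase strictly around the cycle. So for some fixed $j$, the event

$$
E=\{T(g^{j+1})\le T(g^j)\}
$$

has probability at least $1/N$. Both recursions in $E$ are functions of the single table $\Lambda_j(\cdot)$.

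**Change of measure.** Keep this table, the $X_i$ and the seed. Redraw each $o(X_i)$ from $P_{s,z^-}$, using the label $\Lambda_j(X_i)$. The likelihood ratio of the old experiment to the new one is a product of $n$ i.i.d. factors. By (13), its second moment is at most $\exp(2n\kappa+1)$. By Cauchy–Schwarz, the new probability of $E$ is at least

$$
N^{-2}\exp(-2n\kappa-1)=\frac{\alpha^{1/80000}}{\exp(1)\,16^{\tau+2}\,n^2}\ge2\alpha .
$$

The last step uses $\alpha^{1-1/80000}\le n^{-2.9}$ and $n^{0.9}\ge63^{\tau+2}$.

**Choice of $M$.** Now let the $X_i$ be i.i.d. uniform, with conditionally independent values of $o$. This changes the probability of $E$ by at most $n^2/M$. Given the table, the data are then an i.i.d. sample from a member of $\mathcal P$ with true recursion $g^j$.

By (8), $\mathrm{err}_0(g^{j+1})^2$ is an average of $M$ bounded i.i.d. variables. By property 4, their mean is at least

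$$
\Big(1-\frac1N\Big)\frac{\Delta^2}{1600^2(\tau+1)}-O(h).
$$

Since $N>100$, this exceeds $\Delta^2/(2000^2\tau)$ for small $h$. By the law of large numbers, we can choose $M$, independently of $T$, so that

$$
\frac{n^2}{M}<\frac\alpha2\qquad\text{and}\qquad\Pr\Big\{\mathrm{err}_0(g^{j+1})<\frac{\Delta}{2000\sqrt\tau}\Big\}<\frac\alpha2 .
$$

With probability greater than $\alpha$, the event $E$ then occurs and the error is at least $\Delta/(2000\sqrt\tau)$. Hence some fixed table has both this error and conditional probability of $E$ greater than $\alpha$. That table gives the required $P$ and $g$. ∎

## Appendix C. Proofs for Section 6

We keep the notation $d_k=d(g_k,\xi_k)$ and $x_k=\mathrm{err}_k(g)$.

### C.1 Proof of Proposition 1

**(a)** Identify laws with their distribution functions in $L^2[0,1]$. Define the antisymmetric statistic

$$
W(g,g')=\sum_{k<\tau}(4/\omega)^kI_k\big\langle g_k-g_k',\;g_k+g_k'-g_{k+1}-g_{k+1}'\big\rangle .
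$$

Let $\hat g$ minimize $\max_{g'\in\mathcal G}\mathbb P_nW(g,g')$. Put $y_k^2=(4/\omega)^k\,\mathbb E[I_kd_k^2]$, with $y_\tau=0$, and $V=\sum_ky_k^2$. Overlap gives $(4/\omega)^k\,\mathbb E[I_kd_{k+1}^2]\le y_{k+1}^2/4$. By (1) and Cauchy–Schwarz,

$$
\mathbb EW(g,\xi)\ge\sum_k\big(y_k^2-\tfrac12y_ky_{k+1}\big)\ge V/2 .
$$

Also $|W|\le2(4/\omega)^\tau$ and $\mathbb EW(g,\xi)^2\le4(4/\omega)^\tau V$. So (5) gives $\mathbb P_nW(g,\xi)\ge V(g)/4-r$ for all $g\in\mathcal G$, where $r=O((4/\omega)^\tau\rho^2)$.

By antisymmetry, the criterion of $\xi$ is at most $r$. Hence $\mathbb P_nW(\hat g,\xi)\le r$, and $\omega\,\mathrm{err}_0(\hat g)^2\le V(\hat g)\le8r$.

**(b)** A simulator $q$ specifies the density $q_k$ of the next observation given $H_k$ and $A_k=1$. It induces a CDPO, and its loss is $-\sum_kI_k\log q_k$. Let $P^q$ be $P$ with these transitions substituted whenever $I_k=1$. The loss difference between $q$ and the truth is the log-likelihood ratio of $P$ to $P^q$.

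Restrict $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP^q})^2$ to the event $I_{\tau-1}=1$. There both densities contain the factor $\prod_k\pi_k\ge\omega^\tau$. Removing this factor leaves the two interventional trajectory laws. Given $H_0$, their Hellinger distance dominates the total variation between the outcome laws, which dominates $d$. Therefore $\mathsf H^2\ge\omega^\tau x_0^2$.

Apply Markov's inequality to the square root of the likelihood ratio. It shows that $q$ ties or beats the truth with probability at most $\exp(-n\mathsf H^2/2)$. A union bound finishes the proof.

**(c)** Let $\Psi_k^p(g)$ be (3) with each $\hat R_j$, $j\ge k$, replaced by $I_j/(p_{k+1}\cdots p_j)$. Use the loss

$$
S(g,p;O)=\sum_k\ell(g_k,\Psi_k^p(g))+\lambda\sum_kI_{k-1}(A_k-p_k)^2,\qquad\lambda=\tau^2\omega^{-2\tau-1}.
$$

Put $t_k^2=\mathbb E[I_{k-1}(p_k-\pi_k)^2]$ and $D=S(g,p;O)-S(\xi,\pi;O)$. The telescoping identity (6) shows that $\mathbb E\,\ell(g_k,\Psi_k^p(\xi))=\mathbb E[I_k\ell(g_k,\xi_k)]$ for every $p$.

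For the CRPS, $|\ell(g_k,g_j-\xi_j)|\le d_j$. Condition on $H_j$ as in Appendix A. Replacing $\Psi_k^p(\xi)$ by $\Psi_k^p(g)$ then changes this expectation by at most $\omega^{-\tau}\sum_{j>k}x_jt_j$. Thus

$$
\mathbb ED\ge\sum_k\big(\omega x_k^2-\tau\omega^{-\tau}x_kt_k+\lambda t_k^2\big)\ge\tfrac12\sum_k\big(\omega x_k^2+\lambda t_k^2\big).
$$

This proves strict propriety on histories that follow the target sequence.

The loss is Lipschitz in each $g_k$ and $p_k$, and it depends on them only when $I_{k-1}=1$. Hence $|D|\le\omega^{-O(\tau)}\sum_kI_{k-1}(d_k+|p_k-\pi_k|)$, and so $\mathbb ED^2\le\omega^{-O(\tau)}\,\mathbb ED$. An empirical minimizer has $\mathbb P_nD\le0$, and (5) then gives $\mathbb ED\le\omega^{-O(\tau)}\rho^2$. ∎

### C.2 Proof of Proposition 2

We use Proposition 4 of Angel & Spinka (2019). It couples all laws with densities on $\mathbb R^n$ so that any two draws differ with probability at most twice their total variation distance. For $N(a,\sigma^2\mathrm{Id})$ and $N(a',\sigma^2\mathrm{Id})$, this probability is at most $\|a-a'\|/\sigma$. We also use randomly shifted rounding, as in Impagliazzo et al. (2022).

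**The risk.** Identify each law with its success probability. Set $q=\alpha/(3\tau)$ and $\theta_\tau=1$. For $k=\tau-1,\dots,0$, define

$$
\nu_k=\frac{\theta_{k+1}}{q^2},\qquad \beta_k=\frac{1+2\nu_k}{\omega q},\qquad \theta_k=\frac{2\beta_k(1+1/q)}{\omega}.
$$

Using the coupling, draw a Gaussian vector $Z^k(g)$ with mean $(I_{k,i}\,g_{k+1,i})_{i\le n}$ and covariance $\nu_k\mathrm{Id}$. Here the index $i$ denotes evaluation on patient $i$. Put

$$
T_k(g)=\sum_iI_{k,i}\big\{g_{k,i}^2-2g_{k,i}Z_i^k(g)\big\},\qquad J_k(g)=\big\lfloor qT_k(g)/\beta_k+U_k\big\rfloor ,
$$

where the $U_k$ are independent and uniform on $[0,1]$. Order the vectors $(J_{\tau-1},\dots,J_0)$ lexicographically. This countable order embeds in $\mathbb R$, and the embedding defines $T$.

**Analysis.** Let $N_k=nx_k^2$, with $N_\tau=0$. Consider a stage $k$ with $N_{k+1}\le\theta_{k+1}$. We exclude three events, each of probability at most $q$.

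1. The mean vectors of $Z^k(g)$ and $Z^k(\xi)$ have expected squared distance $N_{k+1}$. So the two draws differ with probability at most $\sqrt{N_{k+1}/\nu_k}\le q$.

2. When the draws agree,
   $$
   T_k(g)-T_k(\xi)=\sum_iI_{k,i}\big\{(g_{k,i}-\xi_{k,i})^2-2(g_{k,i}-\xi_{k,i})(Z_i^k(\xi)-\xi_{k,i})\big\}.
   $$
   Unconditionally, the right side is a sum of i.i.d. terms. Its mean is at least $\omega N_k$ and its variance is at most $(2+4\nu_k)N_k$. By Chebyshev's and Young's inequalities, it falls below $\omega N_k/2-\beta_k$ with probability at most $q$.

3. A difference of at least $-\beta_k$ produces $J_k(g)<J_k(\xi)$ with probability at most $q$ over $U_k$.

Outside these events, $J_k(g)\ge J_k(\xi)$. If also $N_k>\theta_k$, then $T_k(g)-T_k(\xi)>\beta_k/q$, and the inequality is strict.

Now suppose $N_0>\theta_0$, and let $k^*$ be the largest $k$ with $N_k>\theta_k$. The argument applies to every $k\ge k^*$. With probability at least $1-3\tau q=1-\alpha$, we have $J_k(g)\ge J_k(\xi)$ for all $k>k^*$ and $J_{k^*}(g)>J_{k^*}(\xi)$. Hence $T(g)>T(\xi)$, and the proposition holds with $C=\sqrt{\theta_0}$. ∎
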